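# On the Convergence of the Iterates of Derivative-Free Methods: Comparisons Are Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattern search methods use only the order of the objective function values, whereas line search methods also test whether a decrease is sufficiently large. Both produce stationary limit points. We show that the two kinds of information are not equivalent when the whole sequence of iterates is required to converge. Let $n\ge2$, and take any deterministic or randomized method which sees the objective only through comparisons and which almost surely has a stationary limit point on every smooth coercive problem. We construct a coercive $C^\infty$ function with the Kurdyka–Łojasiewicz property on which, with probability one, its iterates accumulate at every point of a segment. No bound on memory or on the number of evaluations is assumed. On the same function the line search algorithm of Lucidi and Sciandrone, with coordinate directions and without its optional step, converges from every starting point. Two further algorithms delimit the result when the level set is compact. With sufficient decrease tests, convergence can be obtained for every $C^1$ function. With comparisons alone, it can be obtained for every $C^\infty$ Kurdyka–Łojasiewicz function without flat points, in particular for every real analytic function.

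**Key words.** unconstrained minimization, derivative-free methods, comparison oracle, sufficient decrease, convergence of iterates

**AMS subject classifications.** 90C56, 65K05

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x),$$

in which $f$ is continuously differentiable but no derivatives are available. Direct search methods for this problem follow two traditions.

- *Pattern search methods* [9], [20] accept a trial point $y$ if $f(y)<f(x)$. They need only comparisons of function values. So do the Nelder–Mead method, rank-based evolution strategies, and the poll step of mesh adaptive direct search [4].
- *Line search methods* [6], [16] accept $y$ if $f(y)\le f(x)-\tau$, where the margin $\tau>0$ depends on the steplength.

Lucidi and Sciandrone [16] showed that one set of conditions explains the global convergence of both. Simple decrease on a lattice and sufficient decrease are now usually presented as alternative ways of obtaining that property [7], [13].

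Global convergence means here that some limit point, or every limit point, is stationary. It does not say that the iterates converge. We ask whether the two traditions remain equivalent for this stronger requirement. They do not, and no improvement in the design of comparison methods can close the gap. Our main result, Theorem 4.1, is the following.

> For $n\ge 2$ and for every globally convergent method that uses only comparisons, there is a coercive $C^\infty$ function with the Kurdyka–Łojasiewicz (KL) property whose stationary points form a segment of global minimizers, and on which, almost surely, every point of this segment is a limit point of the iterates.

The method may be randomized or nonmonotone, may sample anywhere, and may compare each new point with all earlier ones. The KL property is the standard hypothesis under which descent methods are proved to converge [1], [2]. Thus the theorem shows that this part of convergence theory, in its usual generality, has no counterpart for comparison methods.

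Four complementary results locate the obstruction. They concern functions with a compact level set.

1. The line search algorithm of [16], with uniformly positively spanning directions and without its optional step, converges for every KL function with locally Lipschitz gradient (Proposition 5.1). It therefore has a guarantee that no comparison method can have.
2. With sufficient decrease tests and exhaustive sampling, convergence is possible for every $C^1$ function (Proposition 5.2).
3. A new local comparison method converges for every $C^\infty$ KL function without flat points, hence for every real analytic function (Proposition 5.3).
4. Classical coordinate pattern search does not achieve even this. It fails to converge on an explicit coercive polynomial in three variables (Proposition 2.1).

The earlier counterexamples known to us concern particular algorithms. The closest are those of Audet [3], who gave instances of pattern search with infinitely many limit points on $C^1$ functions. Nonconvergent gradient trajectories are discussed in [1]. Bolte and Pauwels [5] defeat several classical methods by prescribing the level sets of a smooth convex function. Huang and Zhang [10] study a different failure, in which randomized direct search does not approach stationarity. The cost of reaching a given accuracy by comparisons is studied in [11], [19], and convergence of finite-difference methods under the KL property in [12].

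Our proof borrows two general ideas. The objective is built in stages which the method cannot distinguish from other problems, as with the resisting oracles of [18] and the diagonal argument of [8]. The KL property is obtained through rapid oscillations, in the spirit of the corrugations of Nash [17]. The new ingredient is Proposition 3.1: near a segment, an arbitrary ordering of function values can be imitated by a function whose gradient stays bounded away from zero.

Section 2 defines comparison methods, section 3 presents this ingredient, and section 4 proves the main theorem. Section 5 describes the convergent algorithms. Two proofs are deferred to the appendix.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $e^1,\dots,e^n$ are the coordinate vectors. A function is *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$. Smooth means $C^\infty$. A smooth function is *flat* at a point if all its derivatives of positive order vanish there. We set $\psi(t)=te^{-1/t}$ for $t>0$ and $\psi(t)=0$ for $t\le0$. This function is smooth and convex, and $0<\psi'(t)\le1$ for $t>0$.

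## 2. Preliminary remarks

Our positive results use the two assumptions of [16].

**Assumption A1.** $f\in C^1(R^n)$.

**Assumption A2.** The set $\mathcal L_0=\{x: f(x)\le f(x_0)\}$ is compact.

A function $f$ has the *KL property* if for every $\bar x$ there are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that

$$\varphi'\big(f(x)-f(\bar x)\big)\,\|\nabla f(x)\|\ge1 \tag{2.1}$$

for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta$. This requirement holds automatically at nonstationary points and at minimizers with positive definite Hessian. Real analytic functions have the KL property [15], and so do $C^1$ functions definable in an o-minimal structure [14].

We now specify the methods covered by the main theorem. A *word* is a finite sequence, possibly empty, with entries in $\{-1,0,1\}$.

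**Definition.** A *comparison method* assigns to each word $\sigma$ three random vectors $x_\sigma,y_\sigma,z_\sigma$ in $R^n$. They are defined on a common probability space and do not depend on the objective. The run on $f$ starts from the empty word. If the current word $\sigma$ has length $k$, then the $k$th iterate is $x_k=x_\sigma$, and the next word is obtained by appending

$$\operatorname{sign}\big(f(y_\sigma)-f(z_\sigma)\big).$$

Deterministic methods are a special case. An iteration that makes several comparisons, for example to rank a population, is represented by repeating the iterate. Methods that fit models to the numerical values of $f$ are not comparison methods.

We shall use two consequences of the definition. First, all trial points, for all objectives, belong to one countable family of random vectors. Second, the run is unchanged if $f$ is composed with a strictly increasing function.

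We require of the method only a weak form of global convergence.

**Condition G.** Whenever $f$ is smooth and coercive and has exactly one stationary point, with positive definite Hessian, this point is almost surely a limit point of $\{x_k\}$.

Every monotone method that guarantees $\liminf_k\|\nabla f(x_k)\|=0$ under A1 and A2 satisfies Condition G. In particular, the pattern search methods of [20] do.

An example shows how simple decrease can prevent convergence. By *coordinate pattern search* we mean any process that starts with $\Delta_0=1$ and whose iterations are of the following two types.

- *Success:* $x_{k+1}\in x_k+\Delta_kZ^n$, $f(x_{k+1})<f(x_k)$, and $\Delta_{k+1}\in\{\Delta_k,2\Delta_k\}$.
- *Failure:* $f(x_k\pm\Delta_ke^i)\ge f(x_k)$ for all $i$, $x_{k+1}=x_k$, and $\Delta_{k+1}=\Delta_k/2$.

Any polling order and any search step on the mesh are allowed.

**PROPOSITION 2.1.** *The polynomial*

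$$f(s,t,z)=(s^2+t^2-1)^6+z^2+sz^3+z^4$$

*is coercive. In every coordinate pattern search started at $(1,0,1/3)$, the first component of $x_k$ is greater than $1$ infinitely often and less than $-1$ infinitely often.*

*Proof.* See the appendix. ∎

The mesh never contains a point with $z=0$. The method therefore sees a slightly tilted valley, and the tilt changes sign at each refinement. Simple decrease makes it cross the whole valley each time for a vanishing gain.

This example depends on the lattice and on the starting point. One might hope to remove the defect by randomization or by a more cautious use of the comparisons. The next two sections show that, on the class of smooth KL functions, this is impossible.

## 3. Reordering function values near a segment

Let $n\ge2$, and set

$$S=\{te^1:|t|\le1\},\qquad \Gamma=\{te^1:t\in R\}.$$

For $x\notin S$, let $\rho(x)$ be the positive solution $\rho$ of

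$$\frac{(x^Te^1)^2}{1+\rho^2}+\frac{\sum_{i=2}^n(x^Te^i)^2}{\rho^2}=1 .$$

The left-hand side has negative derivative in $\rho$, exceeds $1$ for small $\rho$, and tends to $0$ as $\rho\to\infty$. Hence $\rho(x)$ is well defined and smooth outside $S$. We put $\rho=0$ on $S$. For $w>0$, the set $\{\rho<w\}$ is an open ellipsoid containing $S$. Thus $\rho$ is continuous and coercive, and its sublevel sets are convex.

The map

$$(\rho,v)\mapsto\big(\sqrt{1+\rho^2}\,v_1,\ \rho v_2,\dots,\rho v_n\big),\qquad \rho>0,\quad\|v\|=1,$$

is a diffeomorphism onto $R^n\setminus S$. We write $\partial_\rho$ for differentiation with $v$ fixed, and we regard $v_1$ as a function of $x$. The derivative of the map with respect to $\rho$ has norm at most $1$. Therefore every function $H$ that is differentiable outside $S$ satisfies there

$$\|\nabla H\|\ge\partial_\rho H. \tag{3.1}$$

The only critical points of $v_1$ on the unit sphere are $\pm e^1$. Hence

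$$\partial_\rho v_1=0,\qquad\text{and}\qquad\nabla v_1(x)\ne0\quad\text{for }x\notin\Gamma. \tag{3.2}$$

**PROPOSITION 3.1.** *Let $w>0$ and $\eta\in(0,1)$, let $C$ be a compact subset of $\{\rho<w\}\setminus\Gamma$, and let $g$ be smooth on $R^n$. There exist $w'\in(0,w/2]$, with $C\subset\{\rho>w'\}$, and functions $H_\tau$, $\tau\in[0,1]$, jointly continuous in $(\tau,x)$ and smooth outside $S$, such that:*

(a) *$H_\tau-\rho$ has compact support in $\{w'<\rho<w\}$, and $w'<H_\tau<w$ on this set;*

(b) *$\|\nabla H_\tau(x)\|\ge1/8$ for all $x\notin S$;*

(c) *if $y,z\in C$ and $g(z)-g(y)\ge\eta$, then the set of $\tau$ for which $H_\tau(y)\ge H_\tau(z)$ has Lebesgue measure at most $\eta$.*

*Proof.* See the appendix. ∎

The constant in (b) depends on none of the data. The function $g$ may have a long and gently sloping valley along $S$, while $H_\tau$ is steep everywhere outside $S$. By (c), a given comparison is nevertheless unlikely to tell them apart.

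## 4. Nonconvergence of comparison methods

**THEOREM 4.1.** *Let $n\ge2$, and consider a comparison method that satisfies Condition* G*. There exist a segment $S$ of length $2$ and a coercive function $f\in C^\infty(R^n)$ such that:*

(a) *$f=0$ on $S$, while $f>0$ and $\nabla f\ne0$ outside $S$;*

(b) *$f$ has the KL property; in fact, one function $\varphi$ satisfies $\varphi'(f(x))\|\nabla f(x)\|\ge1$ for all $x\notin S$;*

(c) *with probability one, every point of $S$ is a limit point of the iterates produced on $f$.*

*Proof.* There are uncountably many disjoint lines parallel to $e^1$, and a random vector has positive probability of lying on only countably many of them. Hence one of these lines almost surely contains none of the points $y_\sigma,z_\sigma$. After a translation we may assume that it is $\Gamma$, and we use the notation of section 3. Fix a sequence $\{s_j\}\subset S$ having every point of $S$ as a limit point.

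We construct numbers $0<w_j\le2^{-j}$ and continuous functions $G_j$, smooth outside $S$, such that

$$
\begin{aligned}
&\|\nabla G_j\|\ge\tfrac18 &&\text{outside }S,\\
&G_j=\rho &&\text{on }\{\rho\le w_j\}\cup\{\rho\ge1\},\\
&G_j\ge w_j &&\text{on }\{\rho\ge w_j\}.
\end{aligned}\tag{4.1}
$$

By (3.1) we can start from $G_0=\rho$ and $w_0=1$. Suppose that $G_j$ and $w=w_j$ are given.

*Step 1: an auxiliary problem whose solution is close to $s_j$.* Let $\chi:R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,w/2]$, positive on $(-\infty,w)$, and zero on $[w,\infty)$. The set

$$D=\{a:\rho(a)<w/3,\ \|a-s_j\|<w\}$$

is open, bounded, and nonempty. For $a\in D$ define

$$g_a(x)=\psi\big(G_j(x)-w/3\big)+\epsilon\,\chi(\rho(x))\,\|x-a\|^2,$$

where $\epsilon>0$ will be chosen small, independently of $a$. Near $S$ the first term vanishes and $\chi(\rho)=1$, so $g_a$ is smooth. It is also coercive.

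Let $\rho(x)<w/2$. If $\rho(x)\le w/3$, the first term of $g_a$ has zero gradient at $x$. Otherwise $a$ lies in the convex set $\{\rho\le\rho(x)\}$, so that $\nabla\rho(x)^T(x-a)\ge0$. In both cases

$$\nabla g_a(x)^T(x-a)\ge2\epsilon\|x-a\|^2 .$$

On $\{\rho\ge w/2\}$, the gradient of the first term has norm at least $\psi'(w/6)/8$, by (4.1), and the gradient of the second term is uniformly $O(\epsilon)$. Thus, for small $\epsilon$, the only stationary point of $g_a$ is $a$, and the Hessian there is $2\epsilon I$.

For $0\le\rho<w$, convexity gives $\psi(\rho-w/3)\le(\rho/w)\,\psi(2w/3)$, and we have $\chi(\rho)\le(w-\rho)\max|\chi'|$. After a further reduction of $\epsilon$, it follows that

$$g_a(y)<\psi(2w/3)\le g_a(z)\qquad\text{whenever }\rho(y)<w\le\rho(z). \tag{4.2}$$

*Step 2: removal of ties.* Call a pair $(y,z)$ *inner* if $y\ne z$ and both points lie in $\{\rho<w\}$. For an inner pair, $g_a(y)-g_a(z)$ is a nonconstant polynomial in $a$. Indeed, its quadratic part is nonzero if $\chi(\rho(y))\ne\chi(\rho(z))$, and otherwise its linear part is $-2\epsilon\chi(\rho(y))(y-z)^Ta$. Its zeros therefore form a Lebesgue null set.

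There are countably many words. By Fubini's theorem we can thus fix $a\in D$ such that, almost surely, $g_a(y_\sigma)\ne g_a(z_\sigma)$ for all inner pairs $(y_\sigma,z_\sigma)$. Write $g=g_a$.

*Step 3: imitation of the auxiliary problem.* By Condition G there is $N>j$ such that the following event has probability at least $1-2^{-j}$:

(E1) the run on $g$ satisfies $\|x_k-a\|<w$ for some $k$ with $j\le k\le N$.

Let $\Sigma$ be the finite set of words of length less than $N$. Almost surely, the inner pairs avoid $\Gamma$ and are not tied. Hence there are a compact set $C\subset\{\rho<w\}\setminus\Gamma$ and a number $\eta$ with $0<\eta<2^{-j}/|\Sigma|$ such that the next event also has probability at least $1-2^{-j}$:

(E2) every inner pair $(y_\sigma,z_\sigma)$ with $\sigma\in\Sigma$ lies in $C\times C$ and satisfies $|g(y_\sigma)-g(z_\sigma)|\ge\eta$.

Apply Proposition 3.1 to $w,\eta,C,g$, and consider the event

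(E3) $H_\tau$ orders every inner pair $(y_\sigma,z_\sigma)$ with $\sigma\in\Sigma$ in the same way as $g$.

For each outcome in (E2), the values of $\tau$ for which (E3) fails have measure at most $|\Sigma|\eta$. By Fubini's theorem we can fix $\tau$ so that the probability that (E2) holds and (E3) fails is at most $2^{-j}$. The intersection $\mathcal E_j$ of the three events then satisfies

$$P(\mathcal E_j)\ge1-3\cdot2^{-j}. \tag{4.3}$$

Set $G_{j+1}=G_j+H_\tau-\rho$ and $w_{j+1}=w'$. This function equals $H_\tau$ on $\{w'<\rho<w\}$, and it equals $G_j$ in a neighborhood of every other point. By Proposition 3.1(a) and (b), conditions (4.1) hold for $j+1$.

*Step 4: passage to the limit.* The successive changes take place in the disjoint sets $\{w_{j+1}<\rho<w_j\}$. Hence $G=\lim_jG_j$ exists, and for every $j$

$$G=G_j\ge w_j\ \text{ on }\{\rho\ge w_j\},\qquad 0\le G<w_j\ \text{ on }\{\rho<w_j\}. \tag{4.4}$$

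It follows that $G$ is continuous and coercive and vanishes exactly on $S$. Outside $S$ it is smooth and satisfies $\|\nabla G\|\ge1/8$.

Fix $j$, use the notation of stage $j$, and suppose that $\mathcal E_j$ occurs. For every $\sigma\in\Sigma$, the functions $G$ and $g$ give the same answer to the comparison of $y_\sigma$ and $z_\sigma$. This is clear if the two points coincide. Otherwise there are three cases.

- Both points lie in $\{\rho\ge w_j\}$. On this set $g=\psi(G-w_j/3)$ is a strictly increasing function of $G$.
- Exactly one point lies in $\{\rho<w_j\}$. By (4.2) and (4.4), it has the smaller value for both functions.
- The pair is inner. Then both points lie in $C$, where $G=G_{j+1}=H_\tau$, and (E3) applies.

By induction on $k$, the runs on $G$ and on $g$ have the same iterates $x_0,\dots,x_N$. By (E1), the run on $G$ therefore has an index $k_j\ge j$ with

$$\|x_{k_j}-s_j\|<2w_j .$$

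By (4.3) and the Borel–Cantelli lemma, this holds almost surely for all large $j$. Hence every point of $S$ is almost surely a limit point of the run on $G$.

*Step 5: smoothing.* For each $i\ge1$, the function $\psi(G-1/i)$ vanishes near $S$ and is therefore smooth on $R^n$. Choose $c_i\in(0,2^{-i}]$ so that all partial derivatives of $c_i\psi(G-1/i)$ of order at most $i$ are bounded by $2^{-i}$ on the ball $\{\|x\|\le i\}$. Put

$$\Lambda(t)=\sum_{i\ge1}c_i\,\psi(t-1/i),\qquad f=\Lambda\circ G .$$

The series defining $f$ converges locally uniformly together with all its derivatives, so $f$ is smooth. The function $\Lambda$ is convex and continuously differentiable, with $\Lambda(0)=0$ and $\Lambda'>0$ on $(0,\infty)$. Thus $f$ is coercive and satisfies (a).

The function $\varphi=8\Lambda^{-1}$ is continuous and concave on $[0,\infty)$, vanishes at $0$, and has a continuous positive derivative on $(0,\infty)$. Outside $S$,

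$$\varphi'(f)\,\|\nabla f\|=8\|\nabla G\|\ge1 ,$$

which proves (b). Finally, the runs on $f$ and on $G$ are identical, which proves (c). ∎

Condition G disappears from the following consequence.

**COROLLARY 4.2.** *For $n\ge2$, no comparison method has iterates that converge almost surely to a stationary point for every coercive $C^\infty$ function with the KL property.*

*Proof.* The functions in Condition G have the KL property. Such a method would therefore satisfy Condition G, and Theorem 4.1 gives a contradiction. ∎

**Remark.** Given countably many comparison methods satisfying Condition G, we may draw one of them at random, each with positive probability. Theorem 4.1 then gives a single function on which all of them fail. Likewise, by drawing the starting point from a Gaussian distribution, we obtain a function on which compass search fails to converge from almost every starting point.

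**Remark.** The restriction $n\ge2$ is necessary. For $n=1$, consider compass search with steps $\pm\Delta_k$ and no expansion. After a failure at $x_k$, later iterates cannot leave the interval $(x_k-\Delta_k,x_k+\Delta_k)$ without landing on an endpoint, and neither endpoint gives a decrease. Under A1 and A2 we have $\Delta_k\to0$, so the iterates converge.

## 5. Algorithms with convergent iterates

We now show that the conclusion of Theorem 4.1 fails once sufficient decrease tests are allowed, or once flat points are excluded. Assumptions A1 and A2 hold throughout this section.

We shall use a standard consequence of the KL property. Suppose that $\{f(x_k)\}$ is nonincreasing, with limit $\bar f$, and put $h_k=f(x_k)-\bar f$. The limit points of $\{x_k\}$ form a compact set on which $f=\bar f$. Cover this set by finitely many neighborhoods in which (2.1) holds, and add the corresponding functions. We obtain one function $\varphi$ such that

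$$\varphi'(h_k)\,\|\nabla f(x_k)\|\ge1\qquad\text{for all large }k\text{ with }h_k>0. \tag{5.1}$$

The first algorithm is Algorithm 2 of [16]. Its optional final improvement is omitted, and its line search is written as the usual expansion loop (see [6]).

**ALGORITHM 1.**

**Data.** $x_0\in R^n$; $\tilde\alpha_0^i>0$ for $i=1,\dots,r$; $\gamma>0$; $\delta,\theta\in(0,1)$.

**Step 0.** Set $k=0$.

**Step 1.** Set $y_k^1=x_k$. For $i=1,\dots,r$, call a steplength $\alpha$ *acceptable* if $f(y_k^i+\alpha p_k^i)\le f(y_k^i)-\gamma\alpha^2$, and proceed as follows.

- If $\tilde\alpha_k^i$ is not acceptable, set $\alpha_k^i=0$ and $\tilde\alpha_{k+1}^i=\theta\tilde\alpha_k^i$.
- Otherwise start from $\alpha=\tilde\alpha_k^i$, replace $\alpha$ by $\alpha/\delta$ as long as $\alpha/\delta$ is acceptable, and set $\alpha_k^i=\tilde\alpha_{k+1}^i=\alpha$.
- In both cases set $y_k^{i+1}=y_k^i+\alpha_k^ip_k^i$.

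**Step 2.** Set $x_{k+1}=y_k^{r+1}$, increase $k$ by one, and return to Step 1.

**PROPOSITION 5.1.** *Suppose that $f$ has the KL property and that $\nabla f$ is locally Lipschitz. Suppose also that the directions $p_k^i$ are bounded and that, for some $\kappa>0$,*

$$\max_i\,(-u^Tp_k^i)\ge\kappa\|u\|\qquad\text{for all }u\in R^n\text{ and all }k,$$

*as is the case for $\pm e^1,\dots,\pm e^n$. Then Algorithm* 1 *satisfies $\sum_k\|x_{k+1}-x_k\|<\infty$, and $\{x_k\}$ converges to a stationary point.*

*Proof.* We apply the usual KL argument [2] to a merit function of the type used in [6]. The expansion loop is finite because $f$ is bounded below. Put

$$t_k=\Big(\sum_i(\tilde\alpha_k^i)^2\Big)^{1/2},\qquad E_k=h_k+\frac\gamma2t_k^2>0 .$$

A successful direction contributes at least $\frac\gamma2(\tilde\alpha_{k+1}^i)^2$ to $E_k-E_{k+1}$. An unsuccessful one contributes $\frac\gamma2(1-\theta^2)(\tilde\alpha_k^i)^2$. Hence

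$$E_k-E_{k+1}\ge\frac\gamma2(1-\theta^2)\,t_{k+1}^2. \tag{5.2}$$

In particular, $t_k\to0$ and $E_k\to0$, and all trial points lie in a bounded set. Below, $c$ denotes positive constants independent of $k$. The updating rules give

$$t_k\le t_{k+1}/\theta,\qquad \|y_k^i-x_k\|\le c\,t_{k+1}\quad(i=1,\dots,r+1). \tag{5.3}$$

Along each direction, one of the steplengths $\xi=\tilde\alpha_{k+1}^i/\theta$ and $\xi=\tilde\alpha_{k+1}^i/\delta$ is not acceptable. By the mean value theorem and the Lipschitz continuity of the gradient, $-\nabla f(y_k^i)^Tp_k^i\le c\,\xi$. Together with (5.3) and the hypothesis on the directions, this yields

$$\|\nabla f(x_k)\|\le c\,t_{k+1}. \tag{5.4}$$

Let $k$ be large. If $h_k\ge E_k/2$, then (5.1), (5.4), and the concavity of $\varphi$ give $\varphi'(E_k/2)\ge\varphi'(h_k)\ge1/(c\,t_{k+1})$. Otherwise $E_k\le\gamma t_k^2$, and so $E_k^{-1/2}\ge1/(c\,t_{k+1})$.

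In both cases the concave function $\Psi(E)=\varphi(E/2)+\sqrt E$ satisfies $\Psi'(E_k)\ge1/(c\,t_{k+1})$. By (5.2),

$$\Psi(E_k)-\Psi(E_{k+1})\ge\Psi'(E_k)(E_k-E_{k+1})\ge t_{k+1}/c .$$

Therefore $\sum_kt_k<\infty$, and the assertions follow from (5.3) and (5.4). ∎

In particular, Algorithm 1 converges from every starting point on each function given by Theorem 4.1.

The second algorithm shows that, when sufficient decrease can be tested, the KL property is not needed at all. It samples exhaustively and serves only to establish what is possible. It uses the familiar device of selecting the leftmost surviving branch of a tree.

Fix an enumeration of the closed unit cubes with integer vertices. Fix also an order among the $2^n$ closed *children* obtained by halving the sides of a cube. The unit cubes and all their descendants are called *dyadic*.

**ALGORITHM 2.**

**Data.** $x_0\in R^n$.

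**Step 0.** Set $k=0$.

**Step 1.** Let $X_k=4^{-k}Z^n\cap[-k,k]^n$. Let $T_k$ be the nonempty set of those $y\in X_k$ for which no $z\in X_k$ satisfies $f(z)\le f(y)-2^{-k}$.

**Step 2.** Let $Q_k^0$ be the first unit cube that meets $T_k$. For $j=1,\dots,k$, let $Q_k^j$ be the first child of $Q_k^{j-1}$ that meets $T_k$. Choose $y_k\in T_k\cap Q_k^k$.

**Step 3.** If $f(y_k)\le f(x_k)-2^{-k}$, set $x_{k+1}=y_k$; otherwise set $x_{k+1}=x_k$. Increase $k$ by one and return to Step 1.

**PROPOSITION 5.2.** *Under* A1 *and* A2*, the sequence produced by Algorithm* 2 *converges to a global minimizer of $f$.*

*Proof.* Let $X^*$ be the nonempty set of global minimizers and $f^*$ the minimum value. Suppose that a dyadic cube $Q$ meets $X^*$. For large $k$, it contains a point of $X_k$ within distance $\sqrt n\,4^{-k}$ of $Q\cap X^*$. The value at this point is $f^*+O(4^{-k})$, so $Q$ meets $T_k$ for all large $k$. The same estimate shows that $\max_{T_k}f\to f^*$. If instead $Q$ does not meet $X^*$, then $\min_Qf>f^*$, and $Q$ is disjoint from $T_k$ for all large $k$.

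By induction on $j$, the cube $Q_k^j$ is therefore independent of $k$ for large $k$. Since its side is $2^{-j}$, the sequence $\{y_k\}$ converges, and its limit $y^*$ belongs to $X^*$.

If Step 3 accepts $y_k$ infinitely often, then $x_k\to y^*$. Otherwise $x_k$ is eventually a fixed point $\bar x$ with $f(\bar x)<f(y_k)+2^{-k}$ for all large $k$, and so $\bar x\in X^*$. ∎

The third algorithm uses comparisons only. It is a compass search in which a step is accepted only if the values at some points around its midpoint all lie between the old value and the new one. The variation of $f$ over these points takes the place of a numerical margin. Their number $m_k$ may grow arbitrarily slowly.

**ALGORITHM 3.**

**Data.** $x_0\in R^n$; $\alpha_0>0$; a sequence $\{d^j\}$ contained and dense in the ball $\{\|d\|\le1/(4\sqrt n)\}$; positive integers $m_k\to\infty$.

**Step 0.** Set $k=0$.

**Step 1.** If some $p\in\{\pm e^1,\dots,\pm e^n\}$ satisfies

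$$f(x_k+\alpha_kp)<f\big(x_k+\alpha_k(\tfrac12p+d^j)\big)<f(x_k),\qquad j=1,\dots,m_k, \tag{5.5}$$

set $x_{k+1}=x_k+\alpha_kp$ and $\alpha_{k+1}=\alpha_k$. Otherwise set $x_{k+1}=x_k$ and $\alpha_{k+1}=\alpha_k/2$.

**Step 2.** Increase $k$ by one and return to Step 1.

**PROPOSITION 5.3.** *Under* A1 *and* A2*, Algorithm* 3 *satisfies $\liminf_k\|\nabla f(x_k)\|=0$. Suppose, in addition, that $f$ is smooth, has the KL property, and is flat at no point of $\mathcal L_0$. Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $\{x_k\}$ converges to a stationary point. The additional hypotheses hold if $f$ is real analytic.*

*Proof.* While $\alpha_k$ is constant, the iterates are distinct points of a lattice in the compact set $\mathcal L_0$. Hence there are infinitely many failures, and $\alpha_k\to0$.

Let $\mu_k=\max_i|\nabla f(x_k)^Te^i|$, and choose $p$ with $\nabla f(x_k)^Tp=-\mu_k$. Since $|\nabla f(x_k)^Td^j|\le\mu_k/4$, the linearization of $f$ at $x_k$ satisfies all the inequalities (5.5) with margin at least $\alpha_k\mu_k/4$. By the uniform continuity of $\nabla f$ on bounded sets, the linearization error is $o(\alpha_k)$, uniformly in $j$. Thus $\mu_k\to0$ along the failures, which proves the first assertion.

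Now assume the additional hypotheses. By compactness there is $q\ge1$ such that the sum of the absolute values of the partial derivatives of $f$ of orders $1,\dots,q$ is bounded away from zero on $\mathcal L_0$. Let $\mathcal P$ be the space of polynomials of degree at most $q$ without constant term. For $P\in\mathcal P$, let $|P|$ be the sum of the absolute values of its coefficients. Taylor's formula gives $P_k\in\mathcal P$ with

$$f(x_k+\alpha_ku)=f(x_k)+P_k(u)+O(\alpha_k^{q+1})\qquad\text{uniformly for }\|u\|\le1 .$$

For some $c_1>0$ and all large $k$,

$$|P_k|\ge c_1\alpha_k^q,\qquad|P_k|\ge\alpha_k\|\nabla f(x_k)\|. \tag{5.6}$$

For a fixed $p$, consider the polynomials in $\mathcal P$ that are constant on $\{\frac12p+d^j:j\le m\}$. They form subspaces that decrease with $m$, and by density their intersection is $\{0\}$. Since $\mathcal P$ has finite dimension, one of these subspaces is $\{0\}$. Hence there are $m$ and $c_2>0$ such that, for all $2n$ choices of $p$ and all $P\in\mathcal P$,

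$$\max_{i,j\le m}\big|P(\tfrac12p+d^i)-P(\tfrac12p+d^j)\big|\ge c_2|P| .$$

At a successful iteration with $k$ large, (5.5) and (5.6) now give

$$f(x_k)-f(x_{k+1})\ge c_2|P_k|-O(\alpha_k^{q+1})\ge\frac{c_2}2|P_k|\ge\frac{c_2}2\|\nabla f(x_k)\|\,\|x_{k+1}-x_k\| .$$

This is the descent condition of [1]. At such an iteration $h_k>0$, so (5.1) and concavity yield

$$\varphi(h_k)-\varphi(h_{k+1})\ge\frac{c_2}2\|x_{k+1}-x_k\| .$$

The last inequality also holds at failures. Summing it shows that the sequence has finite length, and its limit is stationary by the first assertion.

Finally, a real analytic function has the KL property. Under A2 it is not constant, so it has no flat point. ∎

Algorithm 3 converges on the polynomial of Proposition 2.1. It also satisfies Condition G, and therefore the function in Theorem 4.1 cannot, in general, be chosen without flat points.

## 6. Conclusions

Comparisons and sufficient decrease tests both suffice to produce stationary limit points, but they differ in what they can guarantee about the whole sequence. Under the assumptions of [16], sufficient decrease tests make convergence of the iterates possible. For $n\ge2$, comparisons do not, even with randomization and unlimited sampling, and even on smooth KL functions for which a standard line search method converges.

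Among smooth KL functions with a compact level set, flat points are the only obstruction: without them the comparison test (5.5) restores convergence. We have not studied the number of evaluations that this test requires, or its numerical behavior.

## 7. Appendix

*Proof of Proposition 2.1.* Write $q=s^2+t^2-1$. Since $|sz^3|\le s^4/4+3z^4/4$, we have $f\ge q^6-s^4/4+z^2$. Hence $f$ is coercive, and $f>1$ when $|s|\ge2$. When $|s|<2$, we have $z^2(1+sz+z^2)\ge0$. As $f(x_0)=13/81$, it follows that $|q|<1$, and so $s^2+t^2<2$, at every iterate.

Let $\Delta=2^{-\ell}$ with $\ell$ large. As long as the stepsizes are at least $\Delta$, the iterates remain in the finite set $\mathcal L_0\cap(x_0+\Delta Z^3)$, so only finitely many successes are possible. Thus there is a first iteration that reduces the stepsize below $\Delta$. Its iterate $(s,t,z)$ lies in $x_0+\Delta Z^3$, and no step $\pm\Delta e^i$ from it decreases $f$. Put $\nu=(-1)^\ell$. It suffices to prove that $\nu s<-1$.

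Since $2^\ell\equiv\nu\pmod 3$, we have $z\in\nu\Delta/3+\Delta Z$. For $s^2<2$, the derivative $\partial f/\partial z=z(2+3sz+4z^2)$ has the sign of $z$. Therefore $z$ is one of the two adjacent mesh values $\nu\Delta/3$ and $-2\nu\Delta/3$. At these values the terms containing $z$ sum to $\Delta^2/9+O(\Delta^3)$ and $4\Delta^2/9+O(\Delta^3)$, respectively. Hence $z=\nu\Delta/3$.

For small $\Delta$, a step in $s$ or in $t$ changes $q$ by at most $3\Delta$. The step $-\nu\Delta e^1$ decreases $sz^3$ by $\Delta^4/27$ and changes $q$ into $q'=q-2\nu s\Delta+\Delta^2$. Since this step fails,

$$(q')^6-q^6\ge\Delta^4/27. \tag{7.1}$$

If $|q|\le3\Delta$, the left-hand side is at most $(6\Delta)^6$, which is impossible for small $\Delta$. If $q<-3\Delta$, a step that increases $|t|$ decreases $|q|$, and hence $f$. Thus $q>3\Delta$.

It follows that $|t|\le\Delta/2$, since otherwise a step in $t$ towards zero would decrease $f$. Consequently $s^2=1+q-t^2>1$. Moreover $q'>0$, so (7.1) gives $q'>q$, that is, $\nu s<\Delta/2$. Together these inequalities imply $\nu s<-1$. ∎

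*Proof of Proposition 3.1.* We make $H_\tau$ oscillate rapidly between two increasing functions of $\rho$, in such a way that it stays close to an increasing affine function of $g$ for most of each period.

*The two envelopes.* Choose $\delta\in(0,w/4)$ with $\delta\le\rho\le w-\delta$ on $C$, and put $w'=\delta/4$. There is a smooth function $A:R\to R$ that equals the identity outside $(\delta/2,w-\delta/2)$ and satisfies

$$A'\ge\tfrac14,\qquad A(w-\delta)<w/2 .$$

Indeed, take $A'$ with values in $[\frac14,1]$ on $[0,\delta]$, equal to $\frac14$ on $[\delta,w-\delta]$, and large enough on part of $(w-\delta,w-\delta/2)$ for $A$ to rejoin the identity. Then $A(w-\delta)\le\delta+w/4<w/2$.

Let $B(t)=w-A(w-t)$. This function also equals the identity outside $(\delta/2,w-\delta/2)$, and it satisfies $B'\ge\frac14$ and $B(\delta)>w/2$. From now on, $A$, $B$, and their derivatives are evaluated at $\rho(x)$.

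On $C$ we have $A<w/2<B$. Choose $\kappa>0$ so small that $T=w/2+\kappa g$ satisfies $A<T<B$ on $C$. Let $\zeta:R^n\to[0,1]$ be smooth and equal to $1$ on $C$, with compact support $K$ in the open set

$$\{x\notin\Gamma:\ \rho(x)<w,\ \ A<T(x)<B\}.$$

Define

$$m=\zeta\,\frac{2T-A-B}{B-A}$$

on this open set, and $m=0$ elsewhere. Then $m$ is smooth and $\max|m|<1$.

*The oscillation.* Let

$$\Pi(t)=\beta\sin2\pi t+(1-\beta)(\sin2\pi t)^{2J+1},$$

where $\beta\in(0,1)$ and $J$ is a positive integer. This function has period $1$ and takes values in $[-1,1]$. Its derivative vanishes only where $|\Pi|=1$. Take $\beta$ small and $J$ large, so that

$$\text{the set }\{t\in[0,1]:|\Pi(t)|\ge\kappa\eta/(2w)\}\text{ has measure at most }\eta/2. \tag{7.2}$$

For a frequency $\omega>0$ to be chosen, define outside $S$

$$u=\Pi(\omega v_1+\tau),\qquad M=\frac{m+u}{1+mu},\qquad H_\tau=\frac{1-M}2\,A+\frac{1+M}2\,B,$$

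and put $H_\tau=0$ on $S$. Note that $|M|\le1$.

*Assertion* (a). The function $H_\tau$ is a convex combination of $A$ and $B$. Both equal the identity outside $(\delta/2,w-\delta/2)$ and map $(w',w)$ onto itself. This proves (a), together with the stated continuity and smoothness.

*Assertion* (c). We have

$$|M-m|=\frac{|u|(1-m^2)}{1+mu}\le2|u| .$$

On $C$, replacing $M$ by $m$ in the definition of $H_\tau$ gives $T$. Hence $|H_\tau-T|\le(B-A)|u|\le w|u|$ on $C$.

Let $y,z\in C$ with $g(z)-g(y)\ge\eta$, so that $T(z)-T(y)\ge\kappa\eta$. By (7.2) and periodicity, for all $\tau$ outside a set of measure at most $\eta$ we have $|H_\tau-T|<\kappa\eta/2$ at both points. For these $\tau$ we get $H_\tau(y)<H_\tau(z)$. This argument is valid for every $\omega$.

*Assertion* (b). By (3.2), $\partial_\rho u=0$. Therefore

$$\partial_\rho H_\tau=\frac{1-M}2A'+\frac{1+M}2B'+\frac{B-A}2\,\frac{1-u^2}{(1+mu)^2}\,\partial_\rho m .$$

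The first two terms sum to at least $1/4$. The third vanishes outside $K$. On $K$ its absolute value is at most $c_1(1-u^2)$, where $c_1\ge1$ is independent of $\omega$ and $\tau$. By (3.1), assertion (b) holds except possibly at points with

$$x\in K,\qquad 1-u^2\ge1/(8c_1). \tag{7.3}$$

Since $\Pi'$ vanishes only where $|\Pi|=1$, at these points $|\Pi'(\omega v_1+\tau)|\ge c_2$, with $c_2>0$ independent of $\omega$ and $\tau$. Furthermore,

$$\nabla H_\tau=\omega\,\frac{B-A}2\,\frac{1-m^2}{(1+mu)^2}\,\Pi'(\omega v_1+\tau)\,\nabla v_1+V,$$

where $V$ collects the terms containing $\nabla\rho$ and $\nabla m$. The vector $V$ is bounded on $K$, uniformly in $\omega$ and $\tau$.

On the compact set $K$, the quantities $B-A$, $1-m^2$, and $\|\nabla v_1\|$ are bounded away from zero, the last one by (3.2). Also $(1+mu)^2\le4$. Hence, at the points (7.3),

$$\|\nabla H_\tau\|\ge c_3\,\omega-c_4,$$

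with $c_3>0$ and $c_4$ independent of $\omega$ and $\tau$. A sufficiently large $\omega$ gives (b) for all $\tau$. ∎

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods*, Math. Program., 137 (2013), pp. 91–129.

[3] C. Audet, *Convergence results for generalized pattern search algorithms are tight*, Optim. Eng., 5 (2004), pp. 101–122.

[4] C. Audet and J. E. Dennis, Jr., *Mesh adaptive direct search algorithms for constrained optimization*, SIAM J. Optim., 17 (2006), pp. 188–217.

[5] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553–603.

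[6] A. Brilli, M. Kimiaei, G. Liuzzi, and S. Lucidi, *Worst case complexity bounds for linesearch-type derivative-free algorithms*, arXiv:2302.05274, 2023.

[7] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

[8] E. M. Gold, *Language identification in the limit*, Inform. and Control, 10 (1967), pp. 447–474.

[9] R. Hooke and T. A. Jeeves, *Direct search solution of numerical and statistical problems*, J. ACM, 8 (1961), pp. 212–229.

[10] C. Huang and Z. Zhang, *Non-convergence analysis of probabilistic direct search*, arXiv:2606.01320, 2026.

[11] K. G. Jamieson, R. D. Nowak, and B. Recht, *Query complexity of derivative-free optimization*, in Advances in Neural Information Processing Systems 25, 2012.

[12] P. D. Khanh, B. S. Mordukhovich, and D. B. Tran, *General derivative-free optimization methods under global and local Lipschitz continuity of gradients*, arXiv:2311.16850, 2023.

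[13] T. G. Kolda, R. M. Lewis, and V. Torczon, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Rev., 45 (2003), pp. 385–482.

[14] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

[15] S. Łojasiewicz, *Une propriété topologique des sous-ensembles analytiques réels*, in Les Équations aux Dérivées Partielles, CNRS, Paris, 1963, pp. 87–89.

[16] S. Lucidi and M. Sciandrone, *On the global convergence of derivative-free methods for unconstrained optimization*, SIAM J. Optim., 13 (2002), pp. 97–116.

[17] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. (2), 60 (1954), pp. 383–396.

[18] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[19] K. Scheinberg and Z. Xiong, *Function-free optimization via comparison oracles*, arXiv:2604.26867, 2026.

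[20] V. Torczon, *On the convergence of pattern search algorithms*, SIAM J. Optim., 7 (1997), pp. 1–25.
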